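# A Square-Root Law for Nash Equilibrium Seeking in Strongly Monotone Network Games With Unknown Externalities and Small Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how many rounds of cost measurements are needed to locate the Nash equilibrium of a game on a graph, when each cost may contain an arbitrary unknown function of the neighbors' actions. The pseudo-gradient is strongly monotone and Lipschitz, with a fixed condition bound $\kappa\ge3$. The accuracy $\varepsilon$ is small, and the noise is Gaussian with positive standard deviation at most a small multiple of $\varepsilon^2$, where both thresholds depend on the graph. We show that the answer lies between the orders $\sqrt{\chi_f}\ln(1/\varepsilon)$ and $\chi_f\ln(1/\varepsilon)$, where $\chi_f$ is the fractional chromatic number, and that both ends occur. Thus the usual separation of probing signals by graph coloring can be beaten quadratically, and no further. On every graph, a linear program determines the answer up to a squared logarithm of its value. The upper bound is achieved without communication by agents sharing a clock and a schedule. The lower bound covers centralized randomized algorithms.**

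***Index Terms*—Extremum seeking, graph coloring, lower bounds, mobile sensor networks, Nash equilibrium, payoff-based learning.**

## I. Introduction

Agents that know only the measured values of their own costs must experiment in order to improve. In a network, each experiment also changes the measurements of the neighbors, so the experiments have to be kept apart. Extremum seeking schemes do this with sinusoids of different frequencies [1], [2]. Stanković, Johansson, and Stipanović [1] observed that only neighbors need different frequencies, and based the scalability of their scheme on this observation. Their rule is a coloring of the interaction graph, so a probing period is at least proportional to the chromatic number $\chi$. Coloring plays a similar part in the estimation of sparse Jacobians [3].

Our question is whether *coloring is the true price of learning simultaneously*. The interference is carried by *externalities*, the terms of a cost that depend only on the actions of others. Such terms change neither best responses nor equilibria [4], so we look for guarantees that do not depend on them. In [1], their nonlinear effects disappear asymptotically because the costs are analytic and the probing amplitudes vanish. Methods based on random perturbations [5]–[7] reach mean-square errors of order $k^{-1/2}$ after $k$ one-point measurements, under restrictions on the entire costs. None of these results identifies the best possible dependence on the graph.

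The closest combinatorial notion is Haemers' minrank [8], which governs the cancellation of *linear* interference in communication networks [9] and has been extended to matroids [10]. Linear cancellation does not remove an unknown nonlinear externality. For that, an agent needs two rounds in which its own action differs while its neighbors' actions agree.

In this paper, we exploit the fact that $T$ rounds contain about $T^2/2$ pairs of rounds, each of which can act as a color. For strongly monotone Lipschitz games with a fixed condition bound $\kappa\ge3$, small $\varepsilon$, and sufficiently small Gaussian noise, we prove the following.

- A graph parameter $\tau$ determines the number of rounds needed for accuracy $\varepsilon$. This number is at most of order $\tau\ln(1/\varepsilon)$ and at least of order $(\tau/\ln^2\tau)\ln(1/\varepsilon)$.
- Some networks of $N$ agents need $N/\mathrm{polylog}\,N$ colors but only $O(\sqrt N\ln(1/\varepsilon))$ rounds.
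- On no graph can an algorithm use fewer than order $\sqrt{\chi_f}\ln(1/\varepsilon)$ rounds, and the preceding networks attain this order.

Section II gives the model and the algorithm, and Section III proves the bounds. Section IV treats sinusoidal probing and the limits of the results. Section V shows that coloring has the optimal order on planar proximity networks.

## II. Nash Equilibrium Seeking Algorithm

Let $G$ be a simple undirected graph on $N$ agents, with neighbor sets $\mathcal N_i$, clique number $\mathrm{cl}$, and chromatic number $\chi$. Its fractional chromatic number $\chi_f$ is the least $z$ such that some random independent set contains each vertex with probability at least $1/z$.

In round $t$, agent $i$ plays $u_i(t)\in[-2,2]^2$ and measures
$$y_i(t)=J_i(u(t))+n_i(t).$$

*Assumption on the Measurement Noise:*

(A.1) The $n_i(t)$ are independent, with mean zero and variance at most $\sigma^2$.

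*Assumptions on the Game:*

(A.2) Each $J_i:\mathbb R^{2N}\to\mathbb R$ is measurable, depends only on $u_i$ and $u_{\mathcal N_i}$, and is differentiable in $u_i$.

(A.3) The pseudo-gradient $g=(\nabla_1J_1,\dots,\nabla_NJ_N)$ satisfies
$$(g(u)-g(v))^T(u-v)\ge|u-v|^2,\qquad |g(u)-g(v)|\le\kappa|u-v|.$$
Its zero $u^*$, the unique Nash equilibrium, lies in $[-1,1]^{2N}$.

Here $|\cdot|$ is the Euclidean norm, and the monotonicity constant has been scaled to one. Adding a measurable externality $E_i(u_{\mathcal N_i})$ to $J_i$ preserves these assumptions.

To define the best possible performance, let the noise be Gaussian with variance $\sigma^2$. A *centralized algorithm* knows $G,\kappa,\sigma$ and chooses $u(t)$ from a random seed and all earlier measurements of all agents. Let $T^*$ be the least number of rounds after which some such algorithm outputs a point within $\varepsilon$ of $u^*$, with probability at least $9/10$, in every game satisfying (A.2) and (A.3).

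A *design* $D$ of length $|D|=T$ gives each agent a sequence of symbols $a_i(1),\dots,a_i(T)$. A pair of rounds $\{s,t\}$ is a *comparison* for agent $i$ if
$$a_i(s)\ne a_i(t),\qquad a_j(s)=a_j(t)\quad\text{for all }j\in\mathcal N_i. \tag{1}$$
The design *serves* the set $S(D)$ of agents that have a comparison. Define the *probing number*
$$\tau=\min\Big\{\sum_D\lambda_D|D|:\ \lambda\ge0,\ \sum_{D:\,i\in S(D)}\lambda_D\ge1\ \text{ for all }i\Big\}. \tag{2}$$
It suffices to keep one shortest design for each served set, so this is a finite linear program. By duality, there are weights $w_i\ge0$ with
$$\sum_iw_i=\tau,\qquad \sum_{i\in S(D)}w_i\le|D|\quad\text{for every }D. \tag{3}$$

Fix an optimal $\lambda$. In each design, choose one comparison $\{t_i^0,t_i^1\}$ for each served agent. Recode that agent's symbols as $1$ where they equal $a_i(t_i^1)$, and as $0$ elsewhere. Give unserved agents the zero sequence. All chosen comparisons survive this recoding. An agent can be removed from a served set by zeroing its sequence, so after splitting weights we may assume equality in all covering constraints of (2).

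Put $p=1/\sum_D\lambda_D$. A design drawn with probabilities $p\lambda_D$ serves each agent with probability $p$ and has mean length $p\tau$.

Each agent keeps an estimate $v_i(k)$, with $v_i(0)=0$. In cycle $k$, a design is drawn independently from this distribution using a shared seed. It is played once along each coordinate direction $e_c$:
$$u_i=v_i(k)+\alpha_k a_i(t)e_c,\qquad t=1,\dots,|D|,\quad c=1,2. \tag{4}$$
Writing $y_i(t,c)$ for the resulting measurements, each served agent sets
$$\hat g_{i,c}=\frac{y_i(t_i^1,c)-y_i(t_i^0,c)}{\alpha_k},\qquad v_i(k+1)=\Pi\big[v_i(k)-\gamma_k\hat g_i\big], \tag{5}$$
where $\Pi$ projects onto $[-1,1]^2$. The other agents keep their estimates. Throughout, $0<\alpha_k\le1$ and $0<\gamma_k\le1/(4\kappa^2)$.

## III. Convergence Analysis

We begin with three lemmas about designs, proved in the Appendix. Lemma 1 limits how many different actions can be compared. Lemma 2 locates $\tau$ among the classical parameters. Lemma 3 limits how often an agent can introduce a new action and then evaluate it.

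*Lemma 1:* Suppose that, in a design of length $T$, every agent uses at least $\ell\ge1$ different symbols in rounds belonging to its comparisons. Then
$$T\ge\ell\sqrt{\chi_f}\qquad\text{and}\qquad T\ge\ell\,\mathrm{cl}/2.$$

*Lemma 2:* $\max\{\mathrm{cl},\,2\sqrt{\chi_f}\}\le\tau\le\min\{2\chi_f,\,\chi+1\}$. In particular, $\tau\ge2$.

Call an interval $W$ of rounds *productive* for $i$ if $i$ has a comparison $\{s,s'\}$ such that $s\in W$, $s'\le\max W$, and $i$ does not use the symbol $a_i(s)$ before $W$.

*Lemma 3:* If each agent $i$ has $k_i$ disjoint productive intervals in a design of length $T$, then the weights in (3) satisfy
$$\sum_iw_ik_i\le40\,T\log_2\tau.$$

*Theorem 1:* Under (A.1)–(A.3), algorithm (4), (5) has the following properties.

(a) For a given seed and noise realization, adding externalities does not change any action.

(b) If $\alpha_k\to0$, $\sum\gamma_k=\infty$, $\sum\gamma_k\alpha_k^2<\infty$, and $\sum\gamma_k^2/\alpha_k^2<\infty$, then the actions converge to $u^*$ almost surely.

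(c) Let $0<\varepsilon<1$ and $\sigma\le\varepsilon^2/(400N^{3/2})$. With suitable constant gains, the algorithm finds $u^*$ to accuracy $\varepsilon$, with probability at least $9/10$, within
$$200\,\kappa^2\tau\ln(300N/\varepsilon^2)$$
rounds.

*Proof:* The neighbors of $i$ play the same actions in the two rounds used in (5). Every externality therefore cancels, which proves (a).

By the mean value theorem, the noise-free part of $\hat g_{i,c}$ is $g_{i,c}$ evaluated within distance $\alpha_k\sqrt N$ of $v(k)$. Its bias is thus at most $\kappa\alpha_k\sqrt N$. The noise part has mean zero and variance at most $2\sigma^2/\alpha_k^2$.

Put $z_k=v(k)-u^*$, $B=\sqrt2N\kappa\alpha_k$, and $V=4N\sigma^2/\alpha_k^2$. Let $\mathbb E_k$ denote expectation given the earlier cycles. The projection is nonexpansive, and each agent is served with probability $p$. Hence
$$\mathbb E_k|z_{k+1}|^2\le|z_k|^2+p\Big(-2\gamma_k|z_k|^2+2\gamma_kB|z_k|+2\gamma_k^2\kappa^2|z_k|^2+2\gamma_k^2B^2+\gamma_k^2V\Big).$$
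Using $2B|z_k|\le|z_k|^2/2+2B^2$ and $\gamma_k\le1/(4\kappa^2)$, we obtain
$$\mathbb E_k|z_{k+1}|^2\le(1-p\gamma_k)|z_k|^2+p\Big(6N^2\kappa^2\gamma_k\alpha_k^2+\frac{4N\sigma^2\gamma_k^2}{\alpha_k^2}\Big). \tag{6}$$

For (b), we use the Robbins–Siegmund theorem [11]. It states that if nonnegative adapted sequences satisfy $\mathbb E_kX_{k+1}\le X_k-Y_k+\beta_k$ with $\sum\beta_k<\infty$, then $X_k$ converges and $\sum Y_k<\infty$ almost surely. By (6), $|z_k|^2$ converges and $\sum\gamma_k|z_k|^2<\infty$. The limit is therefore zero, and (b) follows from $\alpha_k\to0$.

For (c), take $\gamma_k=1/(4\kappa^2)$ and $\alpha_k=\varepsilon/(30N\kappa)$, and run
$$M=\big\lceil(4\kappa^2/p)\ln(300N/\varepsilon^2)\big\rceil$$
cycles. Iterating (6) gives
$$\mathbb E|z_M|^2\le2Ne^{-pM/(4\kappa^2)}+\frac{\varepsilon^2}{150}+\frac{900N^3\sigma^2}{\varepsilon^2}\le\frac{\varepsilon^2}{50}.$$
The expected number of rounds is $2Mp\tau\le10\kappa^2\tau\ln(300N/\varepsilon^2)$. By Markov's inequality, the accuracy or the stated budget is missed with probability at most $1/50+1/20<1/10$. ∎

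*Theorem 2:* There is an absolute constant $c>0$ with the following property. For every graph $G$ there is $\varepsilon_0>0$ such that, for all $\kappa\ge3$, $\sigma>0$, and $0<\varepsilon<\varepsilon_0$,
$$T^*\ge c\,\max\Big\{\mathrm{cl},\ \sqrt{\chi_f},\ \frac{\tau}{\ln^2\tau}\Big\}\ln\frac1\varepsilon. \tag{7}$$
If $\sigma\ge\varepsilon^{5/2}$, the bound holds even when success is required only for infinitely differentiable costs $J_i=f_i(u_i)+E_i(u_{\mathcal N_i})$ with $|E_i|\le1$ and $|\nabla E_i|\le1$.

*Proof:* We hide the equilibrium in nested intervals, a classical device in oracle complexity [12]. A random externality then makes the digits accessible only through comparisons. All limits below are taken as $\varepsilon\to0$ with $G$ fixed, uniformly in $\sigma$.

*Step 1: The strategic part of the costs.* Fix a smooth function $\phi$ supported in $[-1,1]$, with $|\phi''|\le1$ and $\phi(x)=-2bx$ on $[-1/2,1/2]$. Such a function exists for a small absolute constant $b\in(0,1/4]$, and it satisfies $|\phi|,|\phi'|\le1$.

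Put $r_n=\varepsilon^{7/8}(b/2)^n$, and let $m$ be the largest integer with $r_m>\varepsilon$. Then $m$ is asymptotic to a positive absolute constant times $\ln(1/\varepsilon)$.

Give each agent independent uniform digits $\xi_1,\dots,\xi_m\in\{-1,1\}$. Suppressing the agent index, define
$$c_0=0,\qquad c_{n+1}=c_n+br_n\xi_{n+1},\qquad I_n=[c_n-r_n,c_n+r_n],$$
$$h^{(n)}(x)=\sum_{l<n}\xi_{l+1}r_l^2\,\phi\Big(\frac{x-c_l}{r_l}\Big),\qquad h=h^{(m)}.$$
The interval $I_{n+1}$ lies strictly inside the middle half of $I_n$, at distance $r_{n+1}$ from $c_n$. This has three consequences.

1. Different strings of $n$ digits have centers $c_n$ at least $4r_n$ apart.
2. The second derivatives of the summands have disjoint supports, so $|h''|\le1$. On $I_m$, the derivative of $x^2+h(x)$ is $2(x-c_m)$.
3. The function $h-h^{(n)}$ vanishes outside $I_n$, is bounded by $2r_0^2$, and is $2r_0$-Lipschitz.

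*Step 2: The externalities.* Put
$$\eta=\varepsilon^{-5/6}\min\{\sigma,\varepsilon^{5/2}\},\qquad A=\varepsilon^{17/10}.$$
Fix a smooth $\psi\ge0$ supported in $[-1,1]$ whose integer translates sum to one. With $x_i$ the first coordinate of $u_i$, let
$$J_i=|u_i|^2+h_i(x_i)+E_i,\qquad E_i=A\sum_zZ_{i,z}\prod_{j\in\mathcal N_i}\psi(x_j/\eta-z_j). \tag{8}$$
Here $z$ ranges over integer vectors indexed by $\mathcal N_i$ with $|z_j|\le2/\eta+1$, and the $Z_{i,z}$ are independent standard Gaussians. For an isolated agent, the sum has a single constant term.

Every such game satisfies (A.2) and (A.3), with $u_i^*=(c_m^i,0)$. If $\sigma\ge\varepsilon^{5/2}$, then $A/\eta=\varepsilon^{1/30}$, and $\max|Z_{i,z}|\le\ln(1/\varepsilon)$ with probability $1-o(1)$. In that case $|E_i|,|\nabla E_i|\le1$ with probability $1-o(1)$.

Consider a successful algorithm using $T$ rounds. If $T>\tau m$, then (7) follows from Lemma 2, so assume $T\le\tau m$. Let $\mathbb P$ be the joint law of the digits, the seed, and the measurements in the random game (8). Under either success requirement in the theorem, the algorithm succeeds with $\mathbb P$-probability at least $9/10-o(1)$.

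*Step 3: Only comparisons reveal digits.* Put $\rho=2\eta T$, so that $\rho T<\varepsilon$ for small $\varepsilon$. Call a pair of rounds $\{s,s'\}$ *informative* for $i$ if
$$|x_i(s)-x_i(s')|>\rho T,\qquad |x_j(s)-x_j(s')|\le\rho\quad\text{for all }j\in\mathcal N_i.$$

For bookkeeping, let $\nu_i$ count the *revealed* digits of agent $i$, starting from zero. After $u(t)$ is chosen, repeat the following operation as long as possible. If $\nu_i<m$ and some informative pair $\{s,s'\}$ of rounds up to $t$ has $x_i(s)\in I^i_{\nu_i}$, select one by a fixed rule, call $x_i(s)$ the *witness*, and reveal the next digit.

Define a second law $\mathbb Q$ with the same distribution of digits and seed. Under $\mathbb Q$, the measurement $y_i(t)$ is drawn from the conditional law, given the earlier measurements, that it would have if $h_i$ in (8) were $h_i^{(\nu_i)}$, with the current value of $\nu_i$. These conditional laws involve only revealed digits. Hence, under $\mathbb Q$, the unrevealed digits always remain independent and uniform.

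We claim that the total variation distance between $\mathbb P$ and $\mathbb Q$ is $o(1)$.

For given digits and actions, the first $t$ measurements of agent $i$ are Gaussian with covariance
$$\Sigma=A^2\Psi\Psi^T+\sigma^2I,$$
where $\Psi$ lists the products in (8) evaluated in these rounds. Different agents are independent. Adaptivity does not change the conditional laws, because the actions are functions of the seed and the earlier measurements. Let
$$\Delta_s=(h_i-h_i^{(\nu_i)})(x_i(s)),\qquad s\le t.$$
The two conditional laws of $y_i(t)$ are Gaussian with equal variance. By the Schur complement formula, their relative entropy is at most $\frac12\Delta^T\Sigma^{-1}\Delta$. Moreover, for any vectors $\zeta,\zeta'$,
$$\Delta=A\Psi\zeta+\sigma\zeta'\quad\Longrightarrow\quad\Delta^T\Sigma^{-1}\Delta\le|\zeta|^2+|\zeta'|^2. \tag{9}$$

Link two rounds up to $t$ if their coordinates $x_j$, $j\in\mathcal N_i$, all differ by at most $2\eta$, and consider the connected groups. Within a group, these coordinates differ by at most $\rho$. Different groups involve disjoint columns of $\Psi$.

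If every round of a group belongs to an informative pair, then $\Delta$ vanishes on the group, by the revealing rule and property 3. Set the corresponding entries of $\zeta$ and $\zeta'$ to zero.

Otherwise, the group contains a round $s_0$ belonging to no informative pair. All values of $x_i$ in the group are then within $\rho T$ of $x_i(s_0)$, so $|\Delta_s-\Delta_{s_0}|\le2r_0\rho T$ there. Set $\zeta_z=\Delta_{s_0}/A$ on the columns of this group, and $\zeta'_s=(\Delta_s-\Delta_{s_0})/\sigma$ on its rounds. Set $\zeta_z=0$ on all unused columns.

Each row of $\Psi$ sums to one and has at most $2^N$ nonzero entries. Thus (9) applies and gives
$$\Delta^T\Sigma^{-1}\Delta\le2^NT\Big(\frac{2r_0^2}{A}\Big)^2+T\Big(\frac{4r_0\eta T^2}{\sigma}\Big)^2.$$
Here $r_0^2/A=\varepsilon^{1/20}$, $r_0\eta/\sigma\le\varepsilon^{1/24}$, and $T=O(\ln(1/\varepsilon))$. The sum over all $NT$ measurements therefore tends to zero. The chain rule for relative entropy and Pinsker's inequality prove the claim.

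We now work under $\mathbb Q$. Different digit strings give equilibria more than $2\varepsilon$ apart. If a digit remains unrevealed, the conditional success probability is thus at most $1/2$. Consequently,
$$\mathbb Q(\text{all digits of all agents are revealed})\ge4/5-o(1). \tag{10}$$

*Step 4: Many different actions are compared.* Turn the run into a design as follows. Two rounds receive the same symbol for agent $i$ if their values of $x_i$ are joined by a chain of played values with steps at most $\rho$. Values with the same symbol differ by at most $\rho T$. Every informative pair is therefore a comparison.

Call the revelation of $\xi_{n+1}$ a *miss* if its witness $x$ satisfies $\xi_{n+1}(x-c_n)\le0$. Each revelation is a miss with conditional probability at least $1/2$. By the Azuma–Hoeffding inequality, the probability that some agent has all its digits revealed with fewer than $m/3$ misses is $o(1)$.

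The witness of a miss is at distance at least $r_{n+1}>\rho T$ from $I_{n+1}$, which contains all later witnesses. Hence witnesses of different misses have different symbols. By (10), some run satisfies Lemma 1 with $\ell\ge m/3$, so
$$T\ge\frac m3\sqrt{\chi_f},\qquad T\ge\frac m6\,\mathrm{cl}. \tag{11}$$

*Step 5: Many comparisons occur in succession.* Put $d=\lceil2\log_2\tau\rceil+10\le13\log_2\tau$. Call level $n\le m$ *stale* for $i$ if $|x_i(t)-c_n^i|<2r_n$ for some action chosen while at most $n-d$ of its digits were revealed.

By property 1, an action chosen with $\nu$ revealed digits satisfies this inequality with conditional probability at most $2^{\nu-n}$. The expected number of stale levels of one agent is thus at most $2^{1-d}T$. Weighted by $w_i$ and summed over the agents, it is at most
$$2^{1-d}\tau T\le m/512.$$
By Markov's inequality and (10), there is a run in which all digits are revealed and the weighted number of stale levels is at most $m/50$.

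In this run, let $\theta_n$ be the round in which a given agent's digit $n+1$ is revealed. Take $n\in\{d,2d,\dots\}$ with $n<m$. The witness of this revelation lies in $I_n$, so every value with the same symbol lies at distance less than $2r_n$ from $c_n$. If $n$ is not stale, this symbol does not occur in any round up to $\theta_{n-d}$. The interval $(\theta_{n-d},\theta_n]$ is then productive.

These intervals are disjoint, and $\tau/d\ge1/7$. For large $m$, Lemma 3 gives
$$40\,T\log_2\tau\ge\tau\Big(\frac md-2\Big)-\frac m{50}\ge\frac{\tau m}{2d}.$$
Together with (11), this proves (7). ∎

It remains to show that the square root in (7) is attained.

*Theorem 3:* For every sufficiently large $T$, there is a graph with $T^2\le N\le T^2\ln^7T$ and $\chi_f\ge T^2/40$ in which one design of length $T$ serves every agent. In particular, $\tau\le T\le7\sqrt{\chi_f}$.

*Proof:* Regard pairs of rounds as edges of the complete graph on $\{1,\dots,T\}$. A binary sequence *separates* a pair if it takes different values in its two rounds.

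Attach $K=\lceil\ln^7T\rceil$ agents to each pair $e$. Give each of them, independently, a uniformly random binary sequence that separates $e$. Make two agents neighbors exactly when neither separates the pair of the other. Each agent's pair is then a comparison for that agent.

If $e$ belongs to a forest of pairs, an agent attached to $e$ separates the other edges of that forest independently, each with probability $1/2$. Put $R=\lceil25\ln T\rceil$. With probability tending to one, both of the following hold.

(i) No $R$ agents whose pairs are distinct and form a forest make up an independent set. Indeed, the expected number of such sets is at most $T^{3R}(3/4)^{R(R-1)/2}$.

(ii) For every forest with $s+1\le R$ edges and every edge $e$ of it, at most $K2^{-s}+\sqrt{2KR\ln T}$ agents attached to $e$ separate all its other edges. Indeed, Hoeffding's inequality bounds each failure probability by $T^{-4R}$, and there are at most $RT^{2R}$ cases.

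Fix such an outcome. Let $U$ be an independent set of agents, and let $F$ be the set of their pairs. A simple graph whose largest forest has $r$ edges has at most $r(r+1)/2$ edges. By (i), $F$ contains no forest with $R$ edges, so $|F|\le R^2$.

For distinct $e,e'\in F$, either all agents of $U$ attached to $e$ separate $e'$, or all those attached to $e'$ separate $e$. Otherwise two agents of $U$ would be neighbors. Draw an arc $e\to e'$ whenever the first alternative holds.

Order $F$ by increasing out-degree. The first $j$ pairs span at least $j(j-1)/2$ arcs, so the $j$th pair $e$ has out-degree at least $(j-1)/2$. The pair $e$ and its out-neighbors therefore contain a forest through $e$ with $s+1$ edges, where $(s+1)(s+2)\ge j+1$. Thus $s\ge\sqrt j-2$, and (ii) gives
$$|U|\le K\sum_{j\ge1}2^{2-\sqrt j}+R^2\sqrt{2KR\ln T}\le17K+o(K).$$
Hence $\chi_f\ge N/(18K)=T(T-1)/36\ge T^2/40$ for large $T$. ∎

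Lemma 2 and Theorems 1–3 combine as follows.

*Corollary 1 (Square-Root Law):* Let $\kappa\ge3$, let $\varepsilon$ be sufficiently small depending on $G$, and let $0<\sigma\le\varepsilon^2/(400N^{3/2})$. There are absolute constants $c,C>0$ such that
$$c\max\Big\{\sqrt{\chi_f},\frac{\tau}{\ln^2\tau}\Big\}\le\frac{T^*}{\ln(1/\varepsilon)}\le C\kappa^2\tau\le2C\kappa^2\chi_f.$$
For fixed $\kappa$, the ratio has order $\chi_f$ on complete graphs and order $\sqrt{\chi_f}$ on the graphs of Theorem 3.

*Remark 1:* Theorem 1 uses only the feasibility of $\lambda$. If a single design serves all agents, it can be repeated in every cycle. The theorem then holds with $|D|$ in place of $\tau$, and no shared seed is needed. This covers both extreme cases of Corollary 1.

## IV. Discussion

*1) Sinusoidal Perturbations:* Can the frequencies in [1] be chosen so that externalities cancel exactly? Freeze the estimates and the amplitude $\alpha>0$, and let
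$$u_i(t)=v_i+\alpha(\cos\omega_it,\ \sin\omega_it).$$
Here $\omega_i\in(0,\pi)$, and $\omega_i/2\pi$ is rational with reduced denominator $q_i$. Let $P=\mathrm{lcm}(q_1,\dots,q_N)$. Call the frequencies *immune* if adding externalities changes none of the demodulated sums $\sum_{t=1}^Pe^{\mathrm i\omega_it}J_i(u(t))$.

*Proposition 1:* The frequencies are immune if and only if no $q_i$ divides $L_i=\mathrm{lcm}\{q_j:j\in\mathcal N_i\}$. The least period $P$ of an immune assignment is at least the product of the first $\chi$ primes, and at most twice that product.

*Proof:* The joint action of the neighbors of $i$ has period $L_i$ and takes distinct values during one period. Externalities therefore generate exactly the real $L_i$-periodic sequences. Shifting time by $L_i$ shows that the demodulated sum of such a sequence equals itself times $e^{\mathrm i\omega_iL_i}$. It thus vanishes if $q_i\nmid L_i$. If $q_i\mid L_i$, the indicator of one residue class has a nonzero sum.

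Given immunity, assign to each $i$ a prime that divides $q_i$ to a higher power than it divides $L_i$. Two neighbors cannot receive the same prime, so $P$ has at least $\chi$ distinct prime factors. Conversely, give the color classes the frequencies $2\pi/q$ with $q=4,3,5,7,11,\dots$ ∎

For example, five mutually interacting agents need a period of at least $2310$ rounds for immune sinusoids. A cycle of (4) needs $12$.

*2) Relation to Minrank:* If a binary design of length $T$ serves every agent, the matrix with entries $a_j(t_i^1)-a_j(t_i^0)$ has unit diagonal, vanishes on the edges of $G$, and has rank at most $T-1$. It is thus a matrix of the type used in [8]. In the language of [10], the chosen pairs form an independent representation of $G$ over the cycle matroid of the complete graph on the rounds. Theorems 1 and 2 show that the fractional covering problem for these particular representations governs Nash equilibrium seeking.

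*3) Limitations:* The factor $\ln^2\tau$ between the bounds on general graphs remains open, and the dependence on $\kappa$ has not been optimized. The bounds match only when the accuracy can be reached without long averaging of the noise.

The lower bound allows a known bound on the first derivatives of the externalities when $\sigma\ge\varepsilon^{5/2}$. It says nothing about classes with a known bound on their second derivatives, where linear cancellation becomes available. Finally, the algorithm needs a common clock and the ability to return to earlier actions, and we do not model the actuator and sensor filters of [1].

## V. Applications to Mobile Sensor Networks

A velocity-actuated vehicle can implement (4) by moving to the next probing point during each sampling interval. The connectivity costs of [1] are
$$J_i=u_i^TR_iu_i+b_i^Tu_i+\sum_{j\in\mathcal N_i}m_{ij}|u_i-u_j|^2,$$
up to constants. If each $R_i$ is symmetric positive definite and $m_{ij}=m_{ji}\ge0$, the pseudo-gradient has a constant positive definite Jacobian. After a choice of units, Theorem 1 applies. It continues to apply when a vehicle's reading includes an unknown contribution determined by its neighbors' positions.

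For networks defined by proximity, the reuse rule of [1] has the right order.

*Corollary 2:* Suppose that the fixed graph $G$ joins two agents exactly when their nominal sites in the plane are within a common range. Under the conditions of Corollary 1,
$$c\,\chi\ln(1/\varepsilon)\le T^*\le C\kappa^2\chi\ln(1/\varepsilon)$$
for absolute constants $c,C>0$.

*Proof:* We recall the argument of [13]. In any subset of the sites, the neighbors of a leftmost site lie in a half-disk. This half-disk is covered by three $60^\circ$ sectors, and the sites in each sector form a clique with the center. Greedy coloring therefore gives $\chi\le3\,\mathrm{cl}-2$. Now apply Theorem 2 for the lower bound, and Theorem 1 with $\tau\le\chi+1$ for the upper bound. ∎

## VI. Conclusion

For strongly monotone Lipschitz games with unknown externalities and small noise, the probing number determines the dependence of the measurement cost on the graph, up to a squared logarithm. Coloring has the optimal order on planar proximity networks. On general networks, the cost can fall to the square root of the fractional chromatic number, and centralization cannot reduce it below that order. The corresponding question for externalities with known curvature bounds is left open.

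## Appendix

*Proof of Lemma 1:* For the first bound, we adapt the random-ordering argument used for local colorings in [14]. For each agent $i$, choose a set $M_i$ of $\ell$ rounds with different symbols, each belonging to a comparison $\{t,\pi_i(t)\}$. Let $b_i(t)$ be the number of rounds in which $i$ uses the symbol $a_i(t)$. Then $\sum_{t\in M_i}b_i(t)\le T$.

Draw a uniform round $t$ and an independent uniform ordering of all rounds. Select agent $i$ if $t\in M_i$ and $\pi_i(t)$ precedes every round $s\ne t$ with $a_i(s)=a_i(t)$.

Suppose that neighbors $i$ and $j$ are both selected. By (1), $a_i(\pi_j(t))=a_i(t)$, so $\pi_i(t)$ precedes $\pi_j(t)$. By symmetry, $\pi_j(t)$ also precedes $\pi_i(t)$, which is impossible. The selected set is therefore independent. By the Cauchy–Schwarz inequality, it contains $i$ with probability
$$\frac1T\sum_{t\in M_i}\frac1{b_i(t)}\ge\frac{\ell^2}{T^2}.$$
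Hence $\chi_f\le T^2/\ell^2$.

For the second bound, fix a largest clique. For each member $i$, form a graph on its symbols, with an edge for each comparison. This graph has at least $\ell$ nonisolated vertices, so it contains a forest with at least $\ell/2$ edges. Choose one comparison for each forest edge.

View all chosen comparisons of all clique members as edges of a multigraph on the rounds. Suppose this multigraph has a cycle containing an edge of agent $i$. Replace each round on the cycle by its symbol for $i$. The edges of the other members collapse, by (1). What remains is a nonempty closed walk without repeated edges in the forest of $i$, a contradiction. The multigraph is therefore a forest, and $\ell\,\mathrm{cl}/2\le T-1$. ∎

*Proof of Lemma 2:* An independent set is served by two rounds between which only its members change symbols. This gives $\tau\le2\chi_f$. One all-zero round, followed by one round for each color class, gives $\tau\le\chi+1$.

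For the lower bounds, take a rational optimal $\lambda$ with common denominator $n$. Concatenate $n\lambda_D$ copies of each design $D$, using new symbols for every copy. The result has length $n\tau$ and satisfies Lemma 1 with $\ell=2n$. ∎

*Proof of Lemma 3:* We first show that the agents for which an interval $W$ is productive have total weight at most $3|W|$. For each of them, fix a comparison $\{s,s'\}$ as in the definition. Those with $s'\in W$ are served by the restriction of the design to $W$, so their weight is at most $|W|$ by (3).

Group the remaining agents by $s$. If neighbors $i$ and $j$ were in the same group, the comparison of $i$ would give $a_j(s)=a_j(s')$ with $s'<\min W$. This contradicts the requirement that $j$ does not use this symbol before $W$. Each group is thus independent and has weight at most $2$, which proves the claim.

Any interval containing a productive interval is itself productive. Fix an integer $q\ge0$, and consider the given intervals whose lengths lie in $(2^{q-1},2^q]$. Divide the rounds into consecutive blocks of length $2^q$. At most two such intervals of one agent start in a given block. They lie in the union $W$ of that block and the next, truncated at $T$. The lengths of these unions sum to at most $2T$. By the claim, the weighted number of intervals at this scale is at most $12T$.

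Each agent has at most $T/\tau$ intervals longer than $\tau$, and these contribute at most $T$ in total. Summing over $q=0,\dots,\lceil\log_2\tau\rceil$ gives
$$\sum_iw_ik_i\le12T(\log_2\tau+2)+T\le40\,T\log_2\tau.\qquad∎$$

## References

[1] M. S. Stanković, K. H. Johansson, and D. M. Stipanović, "Distributed seeking of Nash equilibria with applications to mobile sensor networks," *IEEE Trans. Autom. Control*, vol. 57, no. 4, pp. 904–919, 2012.

[2] P. Frihauf, M. Krstic, and T. Başar, "Nash equilibrium seeking in noncooperative games," *IEEE Trans. Autom. Control*, vol. 57, no. 5, pp. 1192–1207, 2012.

[3] T. F. Coleman and J. J. Moré, "Estimation of sparse Jacobian matrices and graph coloring problems," *SIAM J. Numer. Anal.*, vol. 20, no. 1, pp. 187–209, 1983.

[4] O. Candogan, I. Menache, A. Ozdaglar, and P. A. Parrilo, "Flows and decompositions of games: Harmonic and potential games," *Math. Oper. Res.*, vol. 36, no. 3, pp. 474–503, 2011.

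[5] M. Bravo, D. Leslie, and P. Mertikopoulos, "Bandit learning in concave N-person games," in *Adv. Neural Inf. Process. Syst.*, 2018.

[6] D. Drusvyatskiy, M. Fazel, and L. J. Ratliff, "Improved rates for derivative free gradient play in strongly monotone games," in *Proc. IEEE Conf. Decision Control*, 2022.

[7] T. Tatarenko and M. Kamgarpour, "Convergence rate of learning a strongly variationally stable equilibrium," in *Proc. Eur. Control Conf.*, 2024, arXiv:2304.02355.

[8] W. Haemers, "On some problems of Lovász concerning the Shannon capacity of a graph," *IEEE Trans. Inf. Theory*, vol. 25, no. 2, pp. 231–232, 1979.

[9] S. A. Jafar, "Topological interference management through index coding," *IEEE Trans. Inf. Theory*, vol. 60, no. 1, pp. 529–568, 2014.

[10] M. Alishahi and F. Meunier, "Topological bounds for graph representations over any field," *SIAM J. Discrete Math.*, vol. 35, no. 1, pp. 91–104, 2021.

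[11] H. Robbins and D. Siegmund, "A convergence theorem for non negative almost supermartingales and some applications," in *Optimizing Methods in Statistics*. New York: Academic, 1971, pp. 233–257.

[12] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. New York: Wiley, 1983.

[13] M. V. Marathe, H. Breu, H. B. Hunt III, S. S. Ravi, and D. J. Rosenkrantz, "Simple heuristics for unit disk graphs," *Networks*, vol. 25, no. 2, pp. 59–68, 1995.

[14] J. Körner, C. Pilotto, and G. Simonyi, "Local chromatic number and Sperner capacity," *J. Combin. Theory Ser. B*, vol. 95, no. 1, pp. 101–117, 2005.
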